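# Prior-preconditioning beyond Gaussian likelihoods: sampling log-concave posteriors at a cost linear in the effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior-preconditioned conjugate gradient sampler draws from a Gaussian posterior in about as many passes over the data as there are directions informed by the data. It matters little how many parameters there are, or how strongly those directions are informed. We prove that the same law holds without Gaussianity. Take a Gaussian prior and any convex Lipschitz negative log-likelihood, possibly nonsmooth. Let $s$ be the total reduction in variance from prior to posterior, measured in prior units. After a warm-up of $\tilde O(s^3)$ gradient evaluations from an approximate mode, our sampler produces nearly independent draws at $\tilde O(s)$ evaluations each. The dimension, the Lipschitz constant and the accuracy enter only through logarithms. We also prove that the cost per draw is optimal up to logarithms, whatever preprocessing is used. As a consequence, for typical data from a well-specified model, the cost per draw is at most nearly linear in the mutual information between parameter and data.

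*Keywords:* effective dimension, log-concave sampling, Markov chain Monte Carlo, preconditioning, query complexity, sparse regression

## 1 Introduction

Consider Bayesian inference for $p$ coefficients under a Gaussian prior. After an affine change of variables, the prior is $\gamma=\mathcal N(0,I_p)$ and the posterior is
$$\pi(dz)\propto e^{-f(z)}\gamma(dz).\tag{1.1}$$
We assume that $f$ is convex and $L$-Lipschitz with $L\ge1$, as it is in logistic, multinomial, Cox and quantile regression. An *evaluation* returns $f(z)$ and a subgradient $\nabla f(z)$. In regression, its main cost is multiplication by the design matrix and by its transpose.

Nishimura and Suchard (2023) study quadratic $f$, which arises within Gibbs samplers for sparse regression. They sample by the conjugate gradient (CG) method with the prior as preconditioner. They put the cost at $O(s)$ multiplications, where $s$ counts the coefficients that escape shrinkage. Their explanation is a general principle. An informative prior leaves most eigenvalues of the whitened posterior precision near 1, and CG removes each large outlier in one iteration, whatever its size. They suggest that the principle has wider scope, but their method needs a conditionally Gaussian likelihood.

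The principle itself makes sense for any posterior. Let $m$ and $\Sigma$ be the mean and covariance of (1.1), so that $\Sigma\preceq I$. We call $\operatorname{tr}(I-\Sigma)$ the *effective dimension*, following Agapiou et al. (2017) in the Gaussian case. Each direction contributes at most 1 to it, however tightly the data constrain that direction. We ask whether this summary of second moments governs the cost of sampling a non-Gaussian posterior.

Existing guarantees pay polynomially for either dimension or conditioning. General log-concave samplers depend only logarithmically on conditioning, but polynomially on $p$ (Cousins and Vempala 2018; Kook and Vempala 2024, 2026; Liu et al. 2026). Gradient methods can have mild or no dependence on $p$, but depend polynomially on a Lipschitz constant, a Hessian trace or a condition number (Freund et al. 2022; Chen et al. 2026; Guo et al. 2026). One strongly informed direction makes all three large. Likelihood-informed subspace methods are closest in spirit (Cui et al. 2016; Zahm et al. 2022). Their error bounds involve posterior second moments of $\nabla f$, which the effective dimension does not control.

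We show that the effective dimension determines the worst-case cost per draw up to logarithmic factors. Our sampler moves exactly under a preconditioned Gaussian and reflects off the graph of $f$. The reflections also reveal the few directions in which the prior is a poor preconditioner.

Several ingredients come from earlier work. The dynamics are those of the Boomerang sampler (Bierkens et al. 2020), run near the hard-wall regime of Neal (2003), Pakman and Paninski (2014) and Chin and Nishimura (2024). Reflecting samplers are also analyzed by Liu et al. (2026) and Yuan et al. (2026). We use the epigraph lifting as in Kook and Vempala (2024), the Gaussian augmentation of Lee et al. (2021), and test functions from hypocoercivity theory (Cao et al. 2023; Eberle and Lörler 2024). Our contribution is to control every step by the effective dimension, and to prove a matching lower bound. We claim no improvement when the effective dimension is of order $p$.

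Section 2 states the results and constructs the sampler. Section 3 gives two statistical consequences. The proofs for Section 2 are in Appendix A.

## 2 Prior-preconditioned reflecting sampler

### 2.1 Computational complexity and role of effective dimension

Call $Z_1,\dots,Z_N$ an *$\varepsilon$-independent sample* from $\pi$ if
$$|\mathbb P(E,\ Z_i\in B)-\mathbb P(E)\pi(B)|\le\varepsilon$$
for every $i$, every Borel set $B$, and every event $E$ determined by $Z_1,\dots,Z_{i-1}$. Each draw is then within $\varepsilon$ of $\pi$ in total variation. Averages of functions bounded by 1 have mean squared error $O(1/N+\varepsilon)$.

We write $V(z)=f(z)+|z|^2/2$ and $\|u\|_M^2=u^\top Mu$. The letters $C,c$ and the symbol $\lesssim$ refer to universal constants. The notation $\tilde O$ hides a fixed power of $\log(2pLN/\varepsilon)$. Arithmetic is exact.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$, and suppose we are given $s\in[1,p]$ with $\operatorname{tr}(I-\Sigma)\le s$.*

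*(a) Given a point $z_0$ with $V(z_0)\le\min V+2s$, the sampler below returns an $\varepsilon$-independent sample of size $N$ from (1.1). Its expected number of evaluations is*
$$\tilde O(s^3+Ns).$$

*(b) Given $D\ge s+|m|^2$, such a point $z_0$ can be found with $O(D^2\log^2(2L))$ evaluations.*

The remaining arithmetic in (a) is $\tilde O(ps)$ operations per evaluation on average, since all matrices involved are perturbations of the identity of rank $\tilde O(s)$.

**Theorem 2.2.** *Let $N\ge1$, $s\ge C\log(2N)$ and $p\ge(Ns)^6$. Set $L=2p$ and $\varepsilon=p^{-3}$. Suppose an algorithm returns an $\varepsilon$-independent sample of size $N$ for every posterior (1.1) with mean and mode $0$ and effective dimension at most $s$. Then its expected number of evaluations on one of these posteriors is at least $cNs/\log(Ns)$.*

For a single draw, a linear lower bound already holds for Gaussian targets (Chewi et al. 2023). But a quadratic of rank $s$ can be learned with $O(s)$ evaluations, after which further draws are free. Theorem 2.2 shows that in general each draw must be paid for. For $N\ge s^2$, the two theorems agree up to logarithms.

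### 2.2 Reaching the posterior by dilation

Replace $f(z)$ by $f(z_0+z)-f(z_0)+\langle z_0,z\rangle$. This translates $\pi$ and increases $L$ by at most $|z_0|\le L+2\sqrt s$. We may therefore assume $z_0=0$ and $f(0)=0$. Set
$$\varepsilon_0=\{\varepsilon/(2pLN)\}^{C},\qquad \ell=\log(1/\varepsilon_0),\qquad K=Cs\ell .$$

We need a path from prior to posterior along which the effective dimension stays small. We obtain one by dilating the epigraph of $f$. For $\lambda\ge1$, let
$$g_\lambda(z)=\big[K+1+\lambda\{f(z/\lambda)-1\}\big]_+,\qquad \pi_\lambda=e^{\Psi(\lambda)-g_\lambda}\gamma,$$
where $\Psi(\lambda)$ normalizes $\pi_\lambda$. The function $g_\lambda(z)$ is jointly convex in $(\lambda,z)$, nonincreasing in $\lambda$ and $L$-Lipschitz in $z$. Also $g_\lambda(0)\le K$. Let $m_\lambda$ and $\Sigma_\lambda$ be the mean and covariance of $\pi_\lambda$, and let $\Psi'$ be the right derivative.

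**Proposition 2.3.** *We have $\|\pi_1-\pi\|_{\rm TV}\le\varepsilon_0$. Uniformly in $\lambda\ge1$, each of the following is $O(K)$:*
$$\Psi(\lambda),\quad-\lambda\Psi'(\lambda),\quad \mathbb E_{\pi_\lambda}g_\lambda,\quad|m_\lambda|^2,\quad\operatorname{tr}(I-\Sigma_\lambda),\quad\mathbb E_{\pi_\lambda}\|\nabla g_\lambda\|_{\Sigma_\lambda}.$$

Put $\lambda_j=(1+c/K)^j$, and denote the corresponding objects by $g^{(j)},\pi^{(j)},\Sigma^{(j)}$. Let $J=O(K\ell)$ be the first index with $\lambda_J\ge K+1+4L\sqrt p$. Then $g^{(J)}$ vanishes on $\{|z|\le4\sqrt p\}$, which has $\gamma$-measure at least $15/16$. Set $g^{(J+1)}=0$ and $\pi^{(J+1)}=\gamma$. For small $c$, Proposition 2.3 gives
$$\pi^{(j-1)}\le e^{1/10}\pi^{(j)},\qquad 1\le j\le J+1,\tag{2.1}$$
because successive normalizing constants differ by a factor of at most $e^{1/10}$.

We run Markov chains only at levels $j\ge1$, and reach level 0 by rejection. The room this leaves for further dilation is essential in Section 2.4.

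### 2.3 Moving under a Gaussian and reflecting off the likelihood

Fix a level $1\le j\le J$. In Sections 2.3–2.5 and their proofs, $\pi,g,m,\Sigma$ refer to that level. Call a matrix $M$ *adapted* if
$$M\preceq I,\qquad\operatorname{rank}(I-M)\le CK,\qquad\Sigma/2000\preceq M\preceq2000\,\Sigma.$$
Write $M^{-1}=I+A^\top A$, where $A$ has full row rank.

With $k=\varepsilon_0^{-3}$, introduce a height $t$ and the log-concave law
$$\mu(dz,dt)\propto\exp\{-t-k(g(z)-t)_+\}\,\gamma(dz)\,dt .$$
Under $\mu$, the variable $z$ has law exactly $\pi$. The slack $\iota=t-g(z)$ is independent of $z$, has density at most 1, and is negative with probability $1/k$.

One transition stays put with probability $1/2$, and otherwise proceeds as follows.

1. Draw standard Gaussian $\xi,\xi'$ and set $Y=(y,y')=(Az+\xi,\ t/K+\xi')$.
2. Define coordinates $x=(\hat x,x_{p+1})\in\mathbb R^{p+1}$ by
$$z=z_y+M^{1/2}\hat x,\qquad z_y=MA^\top y,\qquad t=K(x_{p+1}+y'-K).$$
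Let $G(x)=g(z)-t$ and $U=kG_+$. Completing the square shows that $x$ given $Y$ has density proportional to $e^{-|x|^2/2-U(x)}$.
3. Draw $v=(\hat v,v_{p+1})\sim\mathcal N(0,I_{p+1})$ and $T$ uniform on $[0,2]$. For time $T$, follow $\dot x=v$, $\dot v=-x$. At rate $\langle\nabla U(x),v\rangle_+$, reflect $v$ in the hyperplane orthogonal to $\nabla U(x)$.
4. Convert the final $x$ back to $(z,t)$.

**Proposition 2.4.** *The chain is reversible with respect to $\mu$. Let $M$ be adapted, and call $\lceil C\ell^3\rceil$ transitions a* sweep. *In the stationary chain, the state $S$ after any sweep satisfies $|\mathbb P(E,S\in B)-\mathbb P(E)\mu(B)|\le2\varepsilon_0$ for every $B$ and every event $E$ determined before that sweep.*

### 2.4 Simulating trajectories with few evaluations

The quantity $R^2=|x|^2+|v|^2$ is conserved, and $G$ is Lipschitz with constant $L_1=L+K$. Realize the reflections through a unit Poisson process on $[0,T]\times[0,\infty)$. A point triggers a reflection if it lies below the current rate, which never exceeds $kL_1R$.

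To advance from $(x,v)$ across a time interval $\mathcal I$ of length $h$, apply one of two tests.

- If $h>\varepsilon_0^2$, the test passes when $G\le0$ at the three points
$$x,\qquad x+v\tan(h/2),\qquad x\cos h+v\sin h .$$
The free arc lies in their convex hull, so no reflection occurs.
- If $h\le\varepsilon_0^2$, compute
$$b=[G(x+\varepsilon_0v)-G(x)]_+/\varepsilon_0+3L_1R\varepsilon_0 .$$
Along the free arc, $x$ and $v$ move by at most $Rh$, so convexity gives $\langle\nabla G,v\rangle\le b$ throughout. The test passes when $G(x)+hb\le0$ or when $\mathcal I\times[0,kb]$ contains no Poisson point. Again no reflection occurs.

If the test passes, move along the free arc. Otherwise bisect $\mathcal I$ and treat the halves in order. If a test fails with $h\le\varepsilon_0^7$, instead examine the points of $\mathcal I\times[0,kL_1R]$ one at a time.

This procedure simulates the process exactly. For the tests, only the lowest Poisson point above each visited interval needs to be generated.

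**Proposition 2.5.** *If $M$ is adapted, a stationary trajectory of duration at most 2 takes $O(K\ell^2)$ evaluations in expectation.*

### 2.5 Learning the outlying directions

Without reflections, a trajectory would satisfy $x_{\pi/2}=v_0$. The *displacement*
$$w=\hat x_{\pi/2}-\hat v_0$$
therefore records the effect of the likelihood. Displacements play the role that Krylov vectors play in CG.

1. Run $O(K\ell)$ sweeps. After each, launch a side trajectory with fresh $Y$ and $v$, and record its displacement. Let $\mathcal S$ be the span of these vectors and of $\operatorname{range}(I-M)$.
2. In an independent run of $O(K\ell^4)$ sweeps, compute the empirical covariance of the projection of $z$ onto $\mathcal S$.
3. Replace its eigenvalues above $1/4$ by 1, and extend it by the identity on $\mathcal S^\perp$. Call the result $M'$.

**Proposition 2.6.** *The identity is adapted at level $J$. If $M$ is adapted at level $j$ and both runs are stationary, then $M'$ is adapted at level $j-1$, except with negligible probability.*

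Here *negligible* means at most $\varepsilon_0^{1/2}$ times a fixed polynomial in $p,L,N,\ell$. The full sampler learns preconditioners from level $J$ down to level 1, and then samples at level 1. Appendix A.1 gives the details.

## 3 Applications: shrinkage priors and information

We first recover the $O(s)$ rule of Nishimura and Suchard without data augmentation.

**Corollary 3.1.** *Let the prior be $\beta_j\sim\mathcal N(0,\sigma_j^2)$, independently. Suppose the negative log-likelihood is convex, Lipschitz and $C^2$, with second derivative in $\beta_j$ at most $b_j$. Then Theorem 2.1 applies with*
$$s=\max\Big\{1,\ \sum_j\frac{b_j\sigma_j^2}{1+b_j\sigma_j^2}\Big\}.$$

*Proof.* Integration by parts gives $\mathbb E[(z_j-m_j)\partial_jV]=1$ and $\mathbb E(\partial_jV)^2=\mathbb E\,\partial_j^2V\le1+b_j\sigma_j^2$. By Cauchy–Schwarz, $\Sigma_{jj}\ge(1+b_j\sigma_j^2)^{-1}$. ∎

Under a global-local prior, $\sigma_j$ is the product of the global and local scales. The sum is then the effective number of nonzero coefficients of Piironen and Vehtari (2017). One may take $b_j=\sum_iX_{ij}^2/4$ in logistic regression. In Cox regression with binary covariates, one may take a quarter of the number of events. No condition on collinearity is needed.

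**Corollary 3.2.** *Suppose the parameter is drawn from the prior and the data from the model, and that $f$ is convex and $L$-Lipschitz for all data. Let $\mathsf I$ be the mutual information between parameter and data. With probability at least $1-\delta$ over the data, the sampler run with $D=1+4\mathsf I/\delta$ and $s=\min(D,p)$ returns an $\varepsilon$-independent sample in $\tilde O(D^3+ND)$ expected evaluations. No initial point is needed.*

*Proof.* By the law of total variance, $\mathbb E\operatorname{tr}(I-\Sigma)=\mathbb E|m|^2$. Also $|m|^2\le2\,\mathrm{KL}(\pi\|\gamma)$, whose expectation is $2\mathsf I$. Apply Markov's inequality and Theorem 2.1. ∎

## 4 Discussion

Prior-preconditioning was motivated by the eigenvalues of a Gaussian precision matrix. Our results show that the eigenvalues of the posterior covariance control computation under convexity alone, and that the linear cost per draw cannot be improved.

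Some questions remain. We do not know whether the $\tilde O(s^3)$ warm-up can be reduced to $\tilde O(s)$. This matters within a Gibbs sampler, where the prior scales change at each iteration and our guarantee would require a new warm-up. We have not addressed the mixing of those scales. The constants and logarithmic factors are not optimized, and we make no claim about practical running time.

## Appendix A: Proofs

### A.1 Theorem 2.1(a) as a consequence of the propositions

Suppose the chain at level $j$ is stationary and has an adapted preconditioner. After each sweep, accept $z$ with probability $\exp\{g^{(j)}(z)-g^{(j-1)}(z)\}$. For an exact draw from $\pi^{(j)}$, acceptance has probability at least $e^{-1/10}$ and yields $\pi^{(j-1)}$.

Apply Proposition 2.4 to each trial, including the earlier rejections in the event $E$. It follows that the first accepted points in successive blocks of $\lceil\ell\rceil$ sweeps form an $O(\ell\varepsilon_0)$-independent sample from $\pi^{(j-1)}$. A block with no acceptance returns an arbitrary point. Each block costs $\tilde O(K)$ expected evaluations by Proposition 2.5. At level $J+1$, independent Gaussian draws replace the chain.

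Given adapted preconditioners at levels $J,\dots,j$, we can thus *descend* from $\gamma$ to level $j$. We use one block per level, starting each from the previous output with a fresh slack. A descent costs $\tilde O(K^2)$. Conditionally on everything computed before it, its output is within negligible total variation of $\pi^{(j)}$.

For $j=J,\dots,2$, start the two runs of Section 2.5 from two fresh descents, and obtain the preconditioner for level $j-1$. This costs $\tilde O(K^2)$ per level and $\tilde O(K^3)$ in total. Finally, descend to level 1 and run $N$ blocks, at cost $\tilde O(K^2+NK)$. These blocks target $\pi^{(0)}$, which is within $\varepsilon_0$ of the posterior.

The cost bounds hold for an ideal execution, in which every chain starts exactly stationary and which stops if a preconditioner is not adapted. Let $Q$ be the resulting bound on its expected cost. The actual execution can be coupled to agree with it, with all preconditioners adapted, except with negligible probability. That probability is at most $\varepsilon^2/8$ when the exponent in $\varepsilon_0$ is large.

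Abort the actual execution after $4Q/\varepsilon$ evaluations. This adds at most $\varepsilon/4$ to the probability of disagreement, and leaves expected cost at most $2Q$. The output is $\varepsilon$-independent. ∎

### A.2 Known results used

- **(F1)** A law $\pi\propto e^{-f}\gamma$ with $f$ convex satisfies $\mathbb Ee^{\langle a,z-m\rangle}\le e^{|a|^2/2}$. Hence $\Sigma\preceq I$, and $|\mathbb E_\nu z-m|^2\le2\,\mathrm{KL}(\nu\|\pi)$ for every $\nu$. The Ornstein–Uhlenbeck flow preserves this class of laws.
- **(F2)** A real log-concave $X$ with variance $\sigma^2$ has density at most $1/\sigma$, and $\mathbb E(X-\mathbb EX)_+\ge c\sigma$. A log-concave vector satisfies $\mathbb P\{|X|>Cu(\mathbb E|X|^2)^{1/2}\}\le e^{-u}$ for $u\ge1$. See Lovász and Vempala (2007).
- **(F3)** Let $W\in\mathbb R^q$ be log-concave with $\operatorname{Cov}W\preceq CI$, and let $\xi$ be an independent standard Gaussian. Then $\operatorname{Var}\phi(W)\lesssim\log(q+1)\,\mathbb E\operatorname{Var}\{\phi(W)\mid W+\xi\}$. This combines Klartag (2023) with Klartag and Ordentlich (2024, Theorem 1.1).
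- **(F4)** Let a lazy chain have atomless stationary law $\mu$. Suppose the stationary flow out of $B$ is at least $\varphi\mu(B)$ whenever $\varepsilon_0<\mu(B)\le1/2$. From an initial law at most $H\mu$, the total variation error after $n$ steps is at most $H\{\varepsilon_0+(1-\varphi^2/2)^n\}$ (Lovász and Simonovits 1993, Corollary 1.5).
- **(F5)** Let a symmetric $q\times q$ matrix martingale start at 0 and have increments of norm at most $B$. The probability that its norm reaches $u$ while its predictable variation has norm at most $\sigma^2$ is at most $2q\exp\{-u^2/(2\sigma^2+2Bu/3)\}$ (Tropp 2011).

### A.3 Consequences of convexity, and Theorem 2.1(b)

For any law of the form (1.1), integration by parts gives
$$\mathbb E\nabla f=-m,\qquad\mathbb E\langle\nabla f,z-m\rangle=\operatorname{tr}(I-\Sigma).\tag{A.1}$$
Averaging the tangent planes of $f$ therefore shows that
$$F(z):=f(z)-\mathbb Ef+s+\langle m,z-m\rangle\ge0.\tag{A.2}$$
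Moreover $F(m)\le\mathbb EF=s$, and $V(z)=F(z)+|z-m|^2/2+\text{const}$. In particular $V(m)\le\min V+s$.

**Lemma A.1.** *For convex Lipschitz $\phi\ge0$, let $B_\phi(a)=\phi(m)-\phi(a)+\langle\nabla\phi(a),a-m\rangle\ge0$. Then $\|\nabla\phi(a)\|_\Sigma\lesssim\mathbb E\phi+B_\phi(a)$.*

*Proof.* Convexity gives $\langle\nabla\phi(a),z-m\rangle\le\phi(z)+B_\phi(a)$. Take expected positive parts and use (F2). ∎

**Lemma A.2.** *Both $\mathrm{KL}(\pi\|\gamma)-|m|^2/2$ and $\log\det\Sigma^{-1}$ are $O(s\log(2L))$.*

*Proof.* Let $Z_\tau=e^{-\tau}(z-m)+\sqrt{1-e^{-2\tau}}\,\xi$, with $z\sim\pi$ and $\xi\sim\gamma$ independent. Write its law as $e^{-f_\tau}\gamma$. By (F1), $f_\tau$ is convex. Gaussian convolution gives $\nabla^2f_\tau\preceq(e^{2\tau}-1)^{-1}I\preceq I/(2\tau)$.

Both $Z_\tau$ and $\nabla f_\tau(Z_\tau)$ are centered. Cocoercivity of the gradient and (A.1) give
$$\mathbb E|\nabla f_\tau|^2\le\mathbb E|\nabla f_\tau(Z_\tau)-\nabla f_\tau(0)|^2\le\frac{\mathbb E\langle\nabla f_\tau(Z_\tau),Z_\tau\rangle}{2\tau}\le\frac{se^{-2\tau}}{2\tau}.$$
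The left side is the relative Fisher information. It is nonincreasing in $\tau$, so it is also at most $\mathbb E|\nabla f+m|^2\le L^2$.

By de Bruijn's identity, its integral over $\tau>0$ equals $\mathrm{KL}(\pi\|\gamma)-|m|^2/2$. Splitting the integral at $L^{-2}$ proves the first claim. Since Gaussians maximize entropy, the same quantity is at least $(\log\det\Sigma^{-1}-s)/2$. ∎

*Proof of Theorem 2.1(b).* Suppose $V(a)>\min V+2s$. Then $V(a)>V(m)+s$, and strong convexity gives
$$\langle\nabla V(a),a-m\rangle\ge s+|a-m|^2/2\ge|a-m|.$$
Also $B_F(a)\le s+\langle\nabla V(a),a-m\rangle$. Lemma A.1 applied to $F$ yields
$$\|\nabla V(a)\|_\Sigma\lesssim\langle\nabla V(a),a-m\rangle.\tag{A.3}$$

We use a normalized form of the online Newton step of Hazan et al. (2007). Let $\theta=\sqrt{D/n}$ and $\eta=1/(2\sqrt n)$. Start from $a_0=0$ and $H_0=I$, and for $i<n$ set
$$u_i=\frac{\nabla V(a_i)}{\|\nabla V(a_i)\|_{H_i^{-1}}},\qquad H_{i+1}=H_i+\eta u_iu_i^\top,\qquad a_{i+1}=a_i-\theta H_{i+1}^{-1}u_i .$$
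Suppose every iterate has $V(a_i)>\min V+2s$. Put $d_i=\langle u_i,a_i-m\rangle\ge0$ and $e_i=\|a_i-m\|_{H_i}^2$. Then $d_i^2\le e_i$, $e_0\le D$, and
$$e_{i+1}\le e_i+\eta d_i^2-2\theta d_i+\theta^2 .$$
By induction, $e_i\le2D$, $\eta d_i\le\theta$, and $e_{i+1}\le e_i-\eta d_i^2+\theta^2$. Hence $\eta\sum_id_i^2\le2D$. By (A.3), Lemma A.2 and $\Sigma\preceq I$,
$$\sqrt n/4\le n\log(1+\eta)=\log\det H_n\le\log\det\Sigma^{-1}+\eta\sum_i\|u_i\|_\Sigma^2\lesssim D\log(2L).$$
This is impossible for $n\ge CD^2\log^2(2L)$. So the best iterate can serve as $z_0$. ∎

### A.4 Proof of Proposition 2.3

Since $V(0)\le V(m)+2s$, we have $F(0)+|m|^2/2\le3s$. Also $f(z)=F(z)-F(0)-\langle m,z\rangle$. By (A.2) and (F1), $\mathbb E_\pi|f|\lesssim s$ and $\pi(f<-K)\le\varepsilon_0$. As $g_1=(f+K)_+$, it follows that $\pi_1\le\pi/(1-\varepsilon_0)$. This proves the total variation bound.

The Gibbs variational principle and Lemma A.2 give
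$$\Psi(1)\le\mathbb E_\pi g_1+\mathrm{KL}(\pi\|\gamma)\lesssim K.$$
The function $\Psi$ is nonnegative and nonincreasing. It is convex by Prékopa's theorem. Differentiating from the right,
$$-\lambda\Psi'(\lambda)=\mathbb E_{\pi_\lambda}\big[(\langle\nabla g_\lambda,z\rangle-g_\lambda+K+1)\,1\{g_\lambda>0\}\big].\tag{A.4}$$
At $\lambda=1$, the expression in parentheses equals $\langle\nabla f,z\rangle-f+1$ on $\{g_1>0\}$. This function is positive everywhere, because $f(0)=0$. Thus $\pi_1\le2\pi$ and (A.1) give $-\Psi'(1)\lesssim s$. Convexity now gives
$$-\lambda\Psi'(\lambda)=-\Psi'(\lambda)-(\lambda-1)\Psi'(\lambda)\le-\Psi'(1)+\Psi(1)\lesssim K .$$

Next, $\Psi(\lambda)=\mathbb E_{\pi_\lambda}g_\lambda+\mathrm{KL}(\pi_\lambda\|\gamma)$. This bounds $\mathbb Eg_\lambda$ and, by (F1), $|m_\lambda|^2$. The gradient of $g_\lambda$ vanishes almost everywhere on $\{g_\lambda=0\}$, so (A.1) and (A.4) give
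$$\operatorname{tr}(I-\Sigma_\lambda)\le-\lambda\Psi'(\lambda)+\mathbb Eg_\lambda+|m_\lambda|^2\lesssim K.$$
Finally, under $\pi_\lambda$, Jensen's inequality and (A.1) give $\mathbb EB_{g_\lambda}\le\operatorname{tr}(I-\Sigma_\lambda)$. Lemma A.1 then gives the last bound. ∎

### A.5 Proof of Proposition 2.4

Let $P$ be the orthogonal projection onto $\operatorname{range}(I-M)$. Steps 1 and 2 of the transition give
$$\hat x=M^{1/2}(z-A^\top\xi),\qquad x_{p+1}=K-\xi'.$$
Thus $(z,y,x,v)$ is independent of $\iota$, and
$$\operatorname{Cov}\hat x=I-M^{1/2}(I-\Sigma)M^{1/2}\preceq I,\qquad|\mathbb E\hat x|\le|m|,\qquad\mathbb E|P\hat x|^2\lesssim K.\tag{A.5}$$
The vector $W=(Az,t/K)$ is log-concave with $\operatorname{Cov}W\preceq CI$. Indeed $A\Sigma A^\top\preceq2000AMA^\top\preceq2000I$, and $\mathbb E|t|\lesssim K$ implies $\operatorname{Var}t\lesssim K^2$ by (F2).

*Reversibility.* Condition on $Y$, and write $\|\cdot\|$ for the conditional $L^2$ norm. The generator is $\mathcal R+\langle\nabla U,v\rangle_+(\mathcal F-I)$, where $\mathcal R$ generates the rotation and $\mathcal F$ is the reflection.

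On each invariant ball $\{R\le R_0\}$, the jump part is bounded, and $\mathcal R^*=-\mathcal R+\langle\nabla U,v\rangle$ because $U$ is Lipschitz. The adjoint generator is therefore $-\mathcal R+\langle\nabla U,-v\rangle_+(\mathcal F-I)$. This is the generator conjugated by $v\mapsto-v$. Hence the process is stationary and $(x_0,x_\tau)$ is exchangeable. Averaging over $Y$ and $T$ proves reversibility.

*Test functions.* For $\psi\in C_c^\infty$, let $\mathcal A\psi=\Delta\psi-\langle x+\nabla U,\nabla\psi\rangle$. Apply Bochner's formula to mollifications of $U$ and pass to the limit. This gives
$$\|\nabla\psi\|^2+\|\nabla^2\psi\|^2\le\|\mathcal A\psi\|^2.\tag{A.6}$$

The functions $\mathcal A\psi$ are dense among centered $L^2$ functions, by an argument of Cordero-Erausquin et al. (2004). If $\chi$ is orthogonal to all of them, then $\chi\in H^1_{\rm loc}$ by elliptic regularity, since the drift is locally bounded. For a cutoff $\varrho$ we then have $\|\nabla(\varrho\chi)\|=\|\chi\nabla\varrho\|$. Letting $\varrho\uparrow1$ shows that $\chi$ is constant. Below we prescribe $\mathcal A\psi$ up to an arbitrarily small $L^2$ error, which we omit from the notation.

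Let $\Phi=\langle\nabla\psi(x),v\rangle$ and $Q=v^\top\nabla^2\psi\,v-\Delta\psi$. Then $\mathbb E[Q\mid x]=0$ and $\|Q\|^2=2\|\nabla^2\psi\|^2$. Along a trajectory,
$$\Phi_\tau-\Phi_0=\int_0^\tau(\mathcal A\psi+Q)\,d\tau'+\mathrm{Err}_\tau,\tag{A.7}$$
where $\mathrm{Err}_\tau$ is $\int_0^\tau\langle\nabla U,\nabla\psi\rangle\,d\tau'$ plus the jumps of $\Phi$.

With $n=\nabla U/|\nabla U|$, jumps of size $2|\langle n,v\rangle\langle n,\nabla\psi\rangle|$ occur at rate $\langle\nabla U,v\rangle_+$. By stationarity, $\mathbb E|\mathrm{Err}_\tau|\le2\tau\,\mathbb E|\langle\nabla U,\nabla\psi\rangle|$. Since $\nabla U$ vanishes unless $\iota<0$,
$$\langle\nabla U,\nabla\psi\rangle=1\{\iota<0\}\,(\Delta\psi-\langle x,\nabla\psi\rangle-\mathcal A\psi).$$
Cauchy–Schwarz and (A.6) give
$$\mathbb E[\,|\mathrm{Err}_\tau|\mid Y]\le3\tau\theta_Y\|\mathcal A\psi\|,\qquad\theta_Y^2=\mathbb E[(p+2+|x|^2)1\{\iota<0\}\mid Y].\tag{A.8}$$
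Since $x$ is unconditionally independent of $\iota$, we have $\mathbb E\theta_Y^2\lesssim(p+K^2)/k\le\varepsilon_0^2$.

*Conductance.* Let $\phi=1_B-\mu(B\mid Y)$ and $a=\|\phi\|$. Let $\mathcal E_Y$ be the conditional probability that exactly one of $x_0,x_T$ corresponds to a point of $B$.

Take $\mathcal A\psi=\phi$, multiply (A.7) at $\tau=2$ by $\phi(x_0)$, and take conditional expectations. The left side is at most $a\|\nabla\psi\|\le a^2$, since $\mathbb E\phi(x_0)\Phi_0=0$. Inside the integral, replace $\phi(x_0)$ by $\phi(x_{\tau'})$ and use $\|\mathcal A\psi+Q\|\le\sqrt3a$. We obtain
$$a^2\ge2a^2-2\sqrt3\,a\,\mathcal E_Y^{1/2}-6\theta_Ya .$$
Thus $a^2\le24\mathcal E_Y+72\theta_Y^2$. Apply (F3) to $\mathbb E[1_B\mid W]$ and use the law of total variance:
$$\mu(B)\{1-\mu(B)\}\lesssim\ell\,\mathbb Ea^2\lesssim\ell(\mathbb E\mathcal E_Y+\varepsilon_0^2).$$
The flow out of $B$ is $\mathbb E\mathcal E_Y/4$, so (F4) applies with $\varphi=c/\ell$. The law of the state given an earlier event $E$ is at most $\mu/\mathbb P(E)$, and the claim follows. ∎

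### A.6 Proof of Proposition 2.5

Condition on the duration. At the left endpoint of every dyadic interval, the state is stationary and independent of the Poisson points to come. There are $O(\ell)$ interval lengths, and only $O(K)$ intervals are longer than $c/K$. It therefore suffices to show that a stationary state fails the test for length $h\le c/K$ with probability $O(hK\ell)$.

The final point-by-point examinations do not change this count. An interval with $n$ points costs $n\le1+n(n-1)$ evaluations, and $\mathbb En(n-1)=\mathbb E(kL_1Rh)^2\le h$ for $h\le\varepsilon_0^7$.

Write $u=M^{1/2}\hat v$. By Proposition 2.3 and adaptedness,
$$\mathbb E|\langle\nabla g,u\rangle|\le\mathbb E\|\nabla g\|_M\lesssim K.$$
We also use the fact that shifting a density $e^{-H}$ by a vector $a$ moves it by at most $\mathbb E|\langle\nabla H,a\rangle|$ in total variation.

*Short intervals.* Convexity gives $g(z+\varepsilon_0u)-g(z)\le\varepsilon_0\langle\nabla g(z+\varepsilon_0u),u\rangle$. By the shift bound,
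$$\mathbb Eb\lesssim K+\varepsilon_0L\,\mathbb E|u|^2\,\mathbb E(L+|z|)+\varepsilon_0L_1\mathbb ER\lesssim K.$$
Moreover $b$ is independent of $\iota=-G(x)$. The failure probability is therefore at most
$$\mathbb E\big[(1/k+hb)\min(1,khb)\big]\le2h\,\mathbb Eb\lesssim hK.$$

*Long intervals.* Here $1/k\le h$. Let $(z',t')$ be one of the three test points. Its offset from $(z,t)$ is independent of $\iota$, and $\mathbb E|t'-t|\lesssim K(h+h^2K)\lesssim hK$. So $G$ is positive there with probability $O(hK+\mathcal D(z'))$, where
$$\mathcal D(z')=\mathbb E\big[1-e^{-(g(z')-g(z))_+}\big].$$

Given $y$, the law of $z$ is proportional to $e^{-g}\mathcal N(z_y,M)$. Conditionally, $\mathcal D(z')$ is thus a normalized Gaussian integral of $(e^{-g(z)}-e^{-g(z')})_+$. The free rotation preserves this Gaussian jointly with the velocity. Differentiating along the rotation gives $\mathcal D(z_\tau)\le\tau\,\mathbb E|\langle\nabla g,u\rangle|\lesssim\tau K$. This handles the endpoint.

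The middle test point is $(1+\eta)x_{h/2}$, where $\eta=1/\cos(h/2)-1\le h^2$. By the triangle inequality and the same invariance, it remains to bound $\mathcal D(z+\eta(z-z_y))$. This point is the average of
$$(1+3\eta)z,\qquad z-3\eta m,\qquad z-3\eta(z_y-m).$$
By convexity of $g$, it suffices to bound $\mathcal D$ at each of them.

For the first, put $\lambda^-=\lambda_j/(1+3\eta)$. Since $j\ge1$, we have $\lambda^-\ge1$. Both $g(z)$ and $g((1+3\eta)z)$ are at most $(1+3\eta)g_{\lambda^-}(z)$. Jensen's inequality and Proposition 2.3 give
$$\mathcal D((1+3\eta)z)\le1-e^{\Psi(\lambda_j)}\!\int e^{-(1+3\eta)g_{\lambda^-}}d\gamma\le(1+3\eta)\Psi(\lambda^-)-\Psi(\lambda_j)\lesssim\eta K .$$

For the other two, consider a density proportional to $e^{-g-q}$ with $q$ convex. Since $q(z)-q(z+a)\le|\langle\nabla q,a\rangle|$, the shift bound gives
$$\mathcal D(z+a)\le\mathbb E|\langle\nabla g,a\rangle|+2\,\mathbb E|\langle\nabla q,a\rangle|.\tag{A.9}$$

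For the second point, take $q=|z|^2/2$. Then $\mathbb E|\langle z,m\rangle|\lesssim K$. Convexity gives $\langle\nabla g(z),m\rangle\ge-g(0)-B_g(z)$, and this variable has mean $-|m|^2\le0$. Hence $\mathbb E|\langle\nabla g,m\rangle|\lesssim K$, and the second point contributes $O(\eta K)$.

For the third, apply (A.9) given $y$, with $q=\|z-z_y\|^2_{M^{-1}}/2$. Set
$$d=M^{-1/2}(z_y-m)=M^{1/2}A^\top(y-\mathbb Ey)-M^{1/2}m .$$
The first summand lies in $\operatorname{range}P$ and has norm at most $|y-\mathbb Ey|$. Since $\mathbb E|y-\mathbb Ey|^2\lesssim K$, (A.5) gives
$$\mathbb E|\langle\nabla q,z_y-m\rangle|=\mathbb E|\langle\hat x,d\rangle|\lesssim K.$$
By (F2), $|d|\lesssim\sqrt K\ell$ except with probability $\varepsilon_0$. Using $|\nabla g|\le L$ on the exceptional event,
$$\mathbb E|\langle\nabla g,z_y-m\rangle|\le\mathbb E[\|\nabla g\|_M|d|]\lesssim K^{3/2}\ell.$$
The third point therefore contributes $O(h^2K^{3/2}\ell)=O(hK\ell)$. ∎

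### A.7 Proof of Proposition 2.6

**Lemma A.3.** *For each constant $c_0>0$ there is $\rho=O(\sqrt K)$ with $\mathbb P(|w|>\rho)\le c_0$.*

*Proof.* For $i\le p$, let $\bar x_i$ and $\nu_i$ be the mean and variance of $x_i$ given $Y$. Take $\mathcal A\psi=\bar x_i-x_i$. Integration by parts gives $\mathbb E[\partial_i\psi\mid Y]=\nu_i$. Hence (A.6) yields
$$\|\nabla\psi-e_i\|^2+\|\nabla^2\psi\|^2\le1-\nu_i .$$
Let $I_i(\tau)=v_i(\tau)-v_i(0)+\int_0^\tau x_i$ be the accumulated effect of reflections on $v_i$. By (A.7),
$$I_i(\tau)=\big[\langle e_i-\nabla\psi,v\rangle\big]_0^\tau+\tau\bar x_i+\int_0^\tau Q+\mathrm{Err}_\tau.$$
Variation of constants gives $w_i=\int_0^{\pi/2}I_i(\tau)\sin\tau\,d\tau$. So $w$ is a sum of two vectors. By (A.8), one has mean norm $O(p\varepsilon_0)$. The other has mean squared norm at most a constant times
$$\mathbb E\sum_{i\le p}(1-\nu_i+\bar x_i^2)=p-\mathbb E|\hat x|^2+2\,\mathbb E|\bar x|^2 .$$

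By (A.5), both $p-\mathbb E|\hat x|^2$ and $\mathbb E|P\bar x|^2$ are at most $CK$. Finally, $(I-P)\hat x=(I-P)z$. By (F1), data processing and the Gaussian channel bound on mutual information,
$$\mathbb E\big|\mathbb E[z\mid Y]-m\big|^2\le2\mathsf I(z;Y)\le2\mathsf I(W;Y)\le\operatorname{tr}\operatorname{Cov}W\lesssim K.$$
Markov's inequality finishes the proof. ∎

**Lemma A.4.** *Fix a constant $\eta>0$. Let $a_1,\dots,a_n$ be a $2\varepsilon_0$-independent sample in dimension at most $p+1$, from a law with second moment matrix $H$. Suppose the law and the sample are bounded in norm by $\rho\ge1$, and $n\ge C_\eta\rho^2\ell$. Then*
$$-\eta(I+H)\preceq n^{-1}\textstyle\sum_ia_ia_i^\top-H\preceq\eta(I+H),$$
*except with probability $O(np^2\rho^2\varepsilon_0)$.*

*Proof.* Multiply the vectors by $(I+H)^{-1/2}$, so that their second moment has norm at most 1. Entry by entry, the conditional mean of $a_ia_i^\top$ given the past is within $O(\rho^2\varepsilon_0)$ of that second moment in $L^1$. Outside the stated probability, all these conditional means are therefore within $\eta/2$ of it in norm. The martingale differences have norm at most $\rho^2$, and their predictable variation is then $O(n\rho^2)$. Apply (F5) with $u=n\eta/2$. ∎

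*The subspace captures the informed directions.* We claim that, except with negligible probability,
$$\operatorname{dist}(u,\mathcal S)\le2\|u\|_\Sigma\qquad\text{for all }u\in\mathbb R^p.\tag{A.10}$$
By exchangeability, $\mathbb E[\hat x_\tau\hat x_0^\top]$ is symmetric for all $\tau$. By stationarity, its right derivative is $-\mathbb E[\hat x_\tau\hat v_0^\top]$. Hence $\Gamma=\mathbb E[\hat x_{\pi/2}\hat v_0^\top]$ is symmetric.

The velocity $\hat v_0$ is centered and independent of $z_y$, and $z_{\pi/2}\sim\pi$. Thus every unit vector $\theta$ satisfies
$$\theta^\top\Gamma M^{1/2}u=\mathbb E[\langle u,z_{\pi/2}-m\rangle\langle\theta,\hat v_0\rangle]\le\|u\|_\Sigma .$$

Now fix the realized $\mathcal S$, take a unit vector $\theta\perp\mathcal S$, and let expectations refer to a fresh trajectory. Apply Lemma A.4 to $w1\{|w|\le\rho\}$. Since $\theta$ is orthogonal to every recorded displacement,
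$$\mathbb E[\langle\theta,w\rangle^21\{|w|\le\rho\}]\le c_0,$$
simultaneously for all such $\theta$. In particular, $|\langle\theta,w\rangle|\le1$ with probability at least $1-2c_0$. Its variance is at most 4 by (A.5), so $\mathbb E\langle\theta,w\rangle^2\lesssim1$.

Split on $\{|w|\le\rho\}$ and apply Hölder's inequality. For small $c_0$,
$$|\mathbb E[\langle\theta,w\rangle\langle\hat v_0,M^{1/2}u\rangle]|\le(c_0^{1/2}+Cc_0^{1/4})\|u\|_M\le\|u\|_\Sigma.$$
Since $I=\Gamma-\mathbb E[w\hat v_0^\top]$ and $M^{1/2}\theta=\theta$, we obtain $\langle\theta,u\rangle\le2\|u\|_\Sigma$. This proves (A.10).

*The new matrix approximates $\Sigma$.* Let $\Sigma_{\mathcal S}$ be the covariance of the projection $P_{\mathcal S}z$, and put $\tilde\Sigma=\Sigma_{\mathcal S}\oplus I_{\mathcal S^\perp}$. Then $\Sigma\preceq2\tilde\Sigma$. By (A.10),
$$\|u\|_{\tilde\Sigma}^2\le\{\|u\|_\Sigma+\operatorname{dist}(u,\mathcal S)\}^2+\operatorname{dist}(u,\mathcal S)^2\le13\|u\|_\Sigma^2 .$$

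We have $\dim\mathcal S=O(K\ell)$. Apply Lemma A.4 to the vector $(1,\Sigma_{\mathcal S}^{-1/2}P_{\mathcal S}(z-m))$, truncated at squared norm $CK\ell^3$. By (F2), the truncation has negligible effect. Taking Schur complements shows that the empirical covariance lies between $\Sigma_{\mathcal S}/2$ and $2\Sigma_{\mathcal S}$. Hence $\tilde\Sigma/4\preceq M'\preceq8\tilde\Sigma$, and so
$$\Sigma/8\preceq M'\preceq104\,\Sigma.$$
On $\operatorname{range}(I-M')$, the quadratic form $\Sigma$ is at most $I/2$. Therefore $\operatorname{rank}(I-M')\le2\operatorname{tr}(I-\Sigma)\le CK$.

*Passing to the next level.* By (2.1), $\Sigma^{(j-1)}\preceq e^{1/10}\Sigma^{(j)}$. Conversely, suppose a linear functional has variance $\sigma^2$ at level $j$. By (F2) and (2.1), its density at level $j-1$ is at most $e^{1/10}/\sigma$. Its variance there is thus at least $\sigma^2/(12e^{1/5})\ge\sigma^2/15$.

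So $\Sigma^{(j-1)}/9\preceq M'\preceq1560\,\Sigma^{(j-1)}$, as required. The same comparison with $\Sigma^{(J+1)}=I$ shows that the identity is adapted at level $J$. ∎

### A.8 Proof of Theorem 2.2

We use a random polytope in the manner of Nazarov (2003). Let $n=(Ns)^6$ and $\kappa=cs/\log n$. By the assumption on $s$, $\kappa$ exceeds a large constant. Let $q(r)=\mathbb P(|\mathcal N(0,1)|>r)$, and choose $r$ with $nq(r)=\kappa$. Then $r^2\asymp\log n$ and $q(r+O(1/r))\asymp q(r)$.

Let $\Xi$ be a Poisson process on $\mathbb R^p$ with intensity $\Lambda=n\,\mathcal N(0,I/p)$. Set
$$h(z)=\max_{u\in\Xi}|\langle u,z\rangle|,\qquad f(z)=p\,(h(z)-r)_+ .$$
With probability at least $0.99$, $\Xi$ has at most $2n$ points, all with $|u|^2\le1+r^{-2}$. Call such a $\Xi$ *regular*.

*Regular instances are admissible.* For regular $\Xi$, the function $f$ is even and $2p$-Lipschitz. The function
$$\Theta(a)=-\log\int e^{-p(h-a)_+}d\gamma$$
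is nonnegative, nonincreasing and convex. By Šidák (1967), an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Hence $\Theta(r-1/r)\lesssim\kappa$.

Now $\langle\nabla f,z\rangle=f+pr1\{h>r\}$, $\mathbb Ef\le\Theta(r)$, and $p\,\pi(h>r)=-\Theta'(r)$. By (A.1) and convexity,
$$\operatorname{tr}(I-\Sigma)\le\Theta(r)-r\Theta'(r)\le(1+r^2)\,\Theta(r-1/r)\le s$$
for small $c$. Also $\pi\le e^{C\kappa-f}\gamma$. So, with $\pi$-probability at least $1-1/p$,
$$h(z)\le r+1/r\qquad\text{and}\qquad\big||z|^2/p-1\big|\le r^{-2}.\tag{A.11}$$

*Each evaluation explores unit mass.* Suppose the algorithm makes at most $Q$ evaluations in expectation on every admissible instance. Stop it if it tries to exceed $100Q$, with arbitrary outputs in that case.

Answer a query $z$ by revealing the point of $\Xi$ that maximizes $|\langle u,z\rangle|$ among those not yet revealed. Together with the earlier answers, this determines $f(z)$ and a subgradient. It amounts to exploring $\{u:|\langle u,z\rangle|\ge a\}$, with $a$ decreasing until a new point appears or the space is exhausted.

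By the strong Markov property of the Poisson process, each query adds expected $\Lambda$-mass at most 1 to the explored region $\mathcal U$. Thus $\mathbb E\Lambda(\mathcal U)\le100Q$. Given all the algorithm has seen, $\Xi$ remains a Poisson process outside $\mathcal U$.

*Each draw needs mass of order $\kappa$.* Let $\mathcal C_i=\{u:|\langle u,Z_i\rangle|>r+1/r\}$. Regularity fails with probability at most $0.01$, and on regular instances early stopping has probability at most $0.01$. By (A.11), $\mathcal C_i$ therefore meets $\Xi$ with probability at most $0.03$. It follows that
$$\mathbb P\{\Lambda(\mathcal C_i\setminus\mathcal U)>1\}\le0.03/(1-e^{-1})<0.05 .$$

Put $\theta_i=Z_i/|Z_i|$. For regular $\Xi$, the second moment matrix of $z/|z|$ under $\pi$ has norm $O(1/p)$. For the unstopped algorithm and $j<i$, apply $\varepsilon$-independence entry by entry:
$$\mathbb E\langle\theta_i,\theta_j\rangle^2\lesssim1/p+p^2\varepsilon\lesssim1/p.$$

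Call $i$ *good* if $Z_i$ satisfies (A.11), if $\Lambda(\mathcal C_i\setminus\mathcal U)\le1$, and if $|\langle\theta_i,\theta_j\rangle|\le1/2$ for all $j<i$. Each index is good with probability at least $1/2$. A good index has $\Lambda(\mathcal C_i)\ge c\kappa$.

For distinct good indices, $|Z_i\pm Z_j|^2\le3p(1+r^{-2})$. Every $u\in\mathcal C_i\cap\mathcal C_j$ has $|\langle u,Z_i\pm Z_j\rangle|>2r$ for one choice of sign. Therefore
$$\Lambda(\mathcal C_i\cap\mathcal C_j)\lesssim ne^{-2r^2/3}\lesssim\kappa r^{4/3}(\kappa/n)^{1/3}.$$
For $s$ large, this is an arbitrarily small fraction of $\kappa/N$. By Bonferroni's inequality, $\Lambda(\mathcal U)$ is at least $c\kappa/2$ times the number of good indices. Taking expectations gives $Q\gtrsim N\kappa\asymp Ns/\log(Ns)$. ∎

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017), Importance sampling: intrinsic dimension and computational cost, *Statistical Science* 32.

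Bierkens, J., Grazzi, S., Kamatani, K. and Roberts, G. (2020), The Boomerang sampler, *ICML*.

Cao, Y., Lu, J. and Wang, L. (2023), On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics, *Archive for Rational Mechanics and Analysis* 247.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026), High-accuracy simulation of Picard HMC, part I, arXiv:2609.38710.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023), Query lower bounds for log-concave sampling, arXiv:2304.02599.

Chin, A. and Nishimura, A. (2024), MCMC using bouncy Hamiltonian dynamics, preprint.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004), The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, *Journal of Functional Analysis* 214.

Cousins, B. and Vempala, S. (2018), Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM Journal on Computing* 47.

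Cui, T., Law, K. and Marzouk, Y. (2016), Dimension-independent likelihood-informed MCMC, *Journal of Computational Physics* 304.

Eberle, A. and Lörler, F. (2024), Non-reversible lifts of reversible diffusion processes and relaxation times, *Probability Theory and Related Fields*.

Freund, Y., Ma, Y.-A. and Zhang, T. (2022), When is the convergence time of Langevin algorithms dimension independent?, *Journal of Machine Learning Research* 23.

Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026), Subpolynomial-query proximal sampling beyond log-concavity, arXiv:2611.03442.

Hazan, E., Agarwal, A. and Kale, S. (2007), Logarithmic regret algorithms for online convex optimization, *Machine Learning* 69.

Klartag, B. (2023), Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inveniendi Analytica*.

Klartag, B. and Ordentlich, O. (2024), The strong data processing inequality under the heat flow, arXiv:2406.03427.

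Kook, Y. and Vempala, S. (2024), Sampling and integration of logconcave functions by algorithmic diffusion, arXiv:2411.13462.

Kook, Y. and Vempala, S. (2026), Thin-shell stability of Gaussian cooling, arXiv:2609.15884.

Lee, Y. T., Shen, R. and Tian, K. (2021), Structured logconcave sampling with a restricted Gaussian oracle, *COLT*.

Liu, Y. P., Peng, R., Stepin, A. and Tang, C. (2026), Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

Lovász, L. and Simonovits, M. (1993), Random walks in a convex body and an improved volume algorithm, *Random Structures & Algorithms* 4.

Lovász, L. and Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures & Algorithms* 30.

Nazarov, F. (2003), On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *Geometric Aspects of Functional Analysis*.

Neal, R. M. (2003), Slice sampling, *Annals of Statistics* 31.

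Nishimura, A. and Suchard, M. A. (2023), Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in "large $n$, large $p$" Bayesian sparse regression, *Journal of the American Statistical Association* 118; arXiv:1810.12437.

Pakman, A. and Paninski, L. (2014), Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians, *Journal of Computational and Graphical Statistics* 23.

Piironen, J. and Vehtari, A. (2017), Sparsity information and regularization in the horseshoe and other shrinkage priors, *Electronic Journal of Statistics* 11.

Šidák, Z. (1967), Rectangular confidence regions for the means of multivariate normal distributions, *Journal of the American Statistical Association* 62.

Tropp, J. A. (2011), Freedman's inequality for matrix martingales, *Electronic Communications in Probability* 16.

Yuan, B., Guo, W. and Chen, Y. (2026), Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond, arXiv:2610.16248.

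Zahm, O., Cui, T., Law, K., Spantini, A. and Marzouk, Y. (2022), Certified dimension reduction in nonlinear Bayesian inverse problems, *Mathematics of Computation* 91.
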